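# THE PRICE OF MEMORYLESS DELAYS IN ONLINE BILATERAL TRADE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online bilateral trade with delayed, acceptance-only feedback, delays of mean $\mu$ are known to add at most $O(\mu\log T)$ to the $\widetilde O(T^{2/3})$ regret, whether or not they depend on the valuations. The known $\Omega(\mu)$ lower bound uses deterministic delays. We determine how far the upper bound can be improved for memoryless delays, which are geometric given the trader's valuation. Valuations are independent, with densities bounded by a known constant $M\ge6$. When the response rate depends arbitrarily on the valuation, we prove a lower bound of order $\min\{T,\,T^{2/3}+\mu/\log T\}$. An algorithm that does not know $\mu$ matches it, up to a factor $\log^{1/3}T$ on the $T^{2/3}$ term. When $\mu\le T$ and all conditional mean delays lie in $[\mu/\kappa,\mu]$ for a fixed $\kappa>1$, the minimax regret is $\widetilde\Theta(T^{2/3}+\mu e^{-\sqrt{2\gamma\log\mu}})$, where $\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For $\kappa=1$ and known $\mu\le T$, it is $\widetilde\Theta(T^{2/3})$. Thus arbitrarily weak valuation dependence makes learning polynomially harder than it is under exogenous delays.

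## 1 INTRODUCTION

A platform that posts prices to seller–buyer pairs learns from their acceptances, which take time to arrive. Until a trader responds, the platform cannot tell a slow acceptance from a refusal. Anonymous (2027) formalized this problem. For delays of mean at most $\mu$, they proved regret $\widetilde O(T^{2/3})+O(\mu\log T)$, first for exogenous delays and then for valuation-dependent ones. They also proved a lower bound of order $T^{2/3}+\mu$ for $\mu\le T$. These results suggest that the mean delay must be paid in full, and that valuation dependence costs nothing extra.

Their lower bound, however, delays every signal by exactly $\lfloor\mu\rfloor$ rounds, so the learner starts with no data at all. A standard model of online response times instead gives each user a constant response rate that depends on the user's characteristics (Chapelle, 2014). Under such *memoryless* delays, the first signals arrive after about $\sqrt\mu$ rounds, and early arrivals carry information about late ones. We ask how much this helps when the relevant characteristic is the private valuation.

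Our results are the following. They assume independent valuations whose densities are bounded by a known constant $M\ge6$.

- **Arbitrary dependence costs $\mu/\log T$.** Every algorithm suffers regret $\Omega(\min\{T,\,T^{2/3}+\mu/\log T\})$ on some memoryless instance, even if it knows the marginal delay laws (Theorem 1). An algorithm that does not know $\mu$ achieves $O(T^{2/3}\log^{1/3}T+\mu/\log T)$ on all memoryless instances (Theorem 2). On this class, the known delay term can therefore be improved by a factor $\log^2T$ and no more. Sublinear regret is possible exactly when $\mu=o(T\log T)$.
- **Weak dependence costs almost as much.** Suppose that $\mu\le T$ and that all conditional mean delays lie in a known range $[\mu/\kappa,\mu]$. For bounded $\kappa$, we determine the minimax regret up to logarithmic factors (Theorems 1 and 3). At $\mu=T$, it is $\widetilde\Theta(T^{2/3})$ for $\kappa=1$ and $T^{1-o(1)}$ for $\kappa=1.01$.
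- **The transition has infinitely many regimes.** For $\mu=T$ and $\kappa=1+T^{-\delta}$, the regret exponent is piecewise linear in $\delta$, with breakpoints $1/3,1/9,1/21,1/37,\dots$ (Corollary 1).

### 1.1 Related Work

**Online bilateral trade.** Cesa-Bianchi et al. (2024) established the $T^{2/3}$ rate without delays. We use their decomposition of the gain from trade and their uniform scouting prices. We also use their device of making the informative prices expensive. Recent work on other feedback models and objectives (Jin, 2026; Bachoc et al., 2026) keeps feedback immediate. The closest work is Anonymous (2027), from which we take the model, calibration at boundary prices, and the phased elimination template. We refine the price grid as in Lipschitz bandits (Kleinberg et al., 2008).

**Bandits with delayed feedback.** Censored conversions were studied by Vernade et al. (2017) under a known delay law, and by Manegueu et al. (2020) under tail bounds. Lancewicki et al. (2021) proved bounds in terms of delay quantiles and showed that reward dependence makes delays harder. Quantile bounds have since been extended to Lipschitz and linear bandits (Liu et al., 2026; Schlisselberg et al., 2026) and refined for reward-dependent delays (Han, 2026). For dependent delays, these methods bound the missing mass, and the hard instances postpone it to a chosen time. A memoryless trader cannot be made to postpone in this way, so we need a different construction.

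**Estimating the unseen.** Extrapolation with signed weights goes back to Good & Toulmin (1956). Logarithmic gains are known for estimating support size and the number of unseen species (Valiant & Valiant, 2011; Orlitsky et al., 2016). Our pairing of Chebyshev estimators with moment-matching lower bounds follows Wu & Yang (2019), and Polyanskiy & Wu (2019) explain such pairings by duality. Escobar-Bach & Van Keilegom (2018) extrapolate censored event times using extreme value theory. These works concern estimation from a given sample. Our learner pays regret both for sampling and for waiting, and it must certify its own bias.

## 2 MODEL

In round $t\le T$, a seller and a buyer arrive with valuations $S_t,B_t\in[0,1]$ and delays $D^s_t,D^b_t$. These quadruples are i.i.d. across rounds. The two valuations are independent and have densities at most $M$. The learner posts a price $P_t\in[0,1]$.

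**Feedback.** For every $j\ge0$, the learner sees at time $t+j$ the bits
$$A^s_{t,t+j}=\mathbb I\{S_t\le P_t,\ D^s_t\le j\},\qquad A^b_{t,t+j}=\mathbb I\{P_t\le B_t,\ D^b_t\le j\}.$$

**Gain from Trade and Regret.** Let $g(p)=\mathbb E[(B-S)\mathbb I\{S\le p\le B\}]$. The *gap* of $p$ is $\max g-g(p)$, and the regret $R_T$ is the expected sum of the gaps of $P_1,\dots,P_T$. Write $\mathfrak R_T(\mathcal C)$ for the minimax regret over a class $\mathcal C$.

The function $g$ is $M$-Lipschitz, because raising the price by $h$ gains trades of probability at most $Mh$ and loses trades of probability at most $Mh$. Splitting $B-S=(B-p)+(p-S)$ gives the decomposition of Cesa-Bianchi et al. (2024). With $U$ independent and uniform on $[0,1]$,
$$g(p)=\Pr(p\le U\le B)\Pr(S\le p)+\Pr(S\le U\le p)\Pr(p\le B).\tag{1}$$

**Memoryless Delays.** There are measurable functions $\tau_s,\tau_b:[0,1]\to[1,\infty)$ such that, given the valuations, the delays are independent geometric variables on $\{1,2,\dots\}$ with means $\tau_s(S)$ and $\tau_b(B)$. Thus $\Pr(D^s>j\mid S,B)=(1-1/\tau_s(S))^j$. As in Anonymous (2027), the dependence on the valuation need not be smooth or monotone. We consider two classes:

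- For $\mu\ge1$, the class $\mathcal G(M,\mu)$ requires $\mathbb E D^s\le\mu$ and $\mathbb E D^b\le\mu$.
- For $1\le\kappa\le\mu$, the subclass $\mathcal G_\kappa(M,\mu)$ requires that $\tau_s$ and $\tau_b$ take values in $[\mu/\kappa,\mu]$. For $\kappa=1$ the delays are exogenous.

We do not truncate delays at $T$, so $\mu>T$ is allowed.

**Notation.** Throughout, $T\ge2$, logarithms are natural, and $c,C>0$ are universal constants. Asymptotic notation treats $M$ as a constant, and a tilde hides powers of $\log T$. The Chebyshev polynomial $\mathrm{Ch}_k$ is defined by $\mathrm{Ch}_k(\cos\phi)=\cos k\phi$. For $k\ge1$, put
$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \psi_k=\mu^{1-\frac1{2k+2}}\,(r^k)^{1-\frac3{2k+2}},\qquad \Psi(\mu,\kappa)=\sup_{k\ge1}\psi_k .$$

## 3 LOWER BOUND

A single memoryless delay is often short, but a sum of many is rarely short. The law of such a sum is a *signed* mixture of memoryless laws. We make this signed mixture the difference between two instances. Each instance then has memoryless delays, yet the two produce almost the same feedback for a long time.

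For $k\ge1$ and $1<\kappa\le\mu$, define for $i=0,\dots,k$
$$\theta_i=\frac{(\kappa+1)-(\kappa-1)\cos(i\pi/k)}{2\mu},\qquad w_i=\prod_{l\ne i}\frac{\theta_l}{\theta_l-\theta_i}.$$
The rates $\theta_i$ increase from $1/\mu$ to $\kappa/\mu$. For $k=0$ and any $1\le\kappa\le\mu$, set $\theta_0=1/\mu$ and $w_0=1$. In both cases let
$$f_i(j)=\theta_i(1-\theta_i)^{j-1},\qquad W=\sum_i|w_i|,\qquad z=\sum_iw_if_i,\qquad f=\sum_i\frac{|w_i|}{W}f_i .$$

**Lemma 1 (Signed mixture).** *The function $z$ is the mass function of a sum of independent geometric variables with rates $\theta_0,\dots,\theta_k$. In particular, $\sum_iw_i=1$ and $0\le z(j)\le\binom{j-1}{k}\prod_i\theta_i$. For $k\ge1$, we have $W=(r^k+r^{-k})/2\le r^{-k}$.*

We hide the signed mixture among the sellers with the lowest valuations. It decides which of two prices is optimal, but it can be observed only at prices with a constant gap. The learner must either pay for these observations or guess.

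**Lemma 2 (Two-point bound).** *Let $1\le L\le T$ be an integer, let $0<\varepsilon\le1/(2W)$, and let $I(L)=\sum_{j\le L}z(j)^2/f(j)$, with $0/0=0$. Then*
$$\mathfrak R_T(\mathcal G_\kappa(6,\mu))\ge\min\left\{\frac{\varepsilon L}{672},\ \frac1{54\,\varepsilon^2I(L)}\right\}.$$
*This holds even if the learner is told the buyer's valuation law and both marginal delay laws.*

Increasing $k$ hides the perturbation for longer, but shrinks its permitted size to order $r^k$. Optimizing this trade-off gives our main result.

**Theorem 1.** *Let $M\ge6$. The following bounds hold even if the learner is told the buyer's valuation law and both marginal delay laws.*

*(a) For every $\mu\ge1$,*
$$\mathfrak R_T(\mathcal G(M,\mu))\ge c\min\left\{T,\ T^{2/3}+\frac{\mu}{\log T}\right\}.$$

*(b) For $1\le\kappa\le\mu\le T$,*
$$\mathfrak R_T(\mathcal G_\kappa(M,\mu))\ge c\left(T^{2/3}+\frac{\Psi(\mu,\kappa)}{\kappa}\right).$$

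All proofs are in Appendix A. The next two sections give the matching upper bounds.

## 4 ONLINE BILATERAL TRADE WITH ARBITRARY MEMORYLESS DELAYS

Anonymous (2027) wait until the probability of a pending acceptance falls below the target accuracy. We shorten the wait by combining several observation windows with signed weights.

A *filter* is a real polynomial $H(x)=\sum_jc_jx^j$ with $H(1)=1$. Its norm is $\|H\|=\sum_j|c_j|$. The seller's *score* in round $t$ is
$$Y^s_t=\sum_jc_jA^s_{t,t+j},$$
which is known after $\deg H$ rounds. The filter $x^L$ is an ordinary window of length $L$.

Let $X_s=1-1/\tau_s(S)$. Define the bias and second moment of $H$ by
$$\beta_s(H)=\mathbb E\,H(X_s),\qquad V_s(H)=\mathbb E\Big(\sum_jc_j\mathbb I\{D^s\le j\}\Big)^2 .$$
The buyer's quantities are defined in the same way. A finite set $\mathcal H$ of filters is *valid* for an instance if $H(X_s)\ge0$ and $H(X_b)\ge0$ almost surely, for all $H\in\mathcal H$. Validity prevents the biases of different traders from cancelling, so one boundary price controls the bias at every price.

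**Lemma 3 (Boundary domination).** *Let $H$ belong to a valid set. Let the price $P$ be independent of the current traders, and let $\omega$ be a $\{0,1\}$-valued function of $P$. Then*
$$0\le\mathbb E[\omega\,\mathbb I\{S\le P\}]-\mathbb E[\omega Y^s]\le\beta_s(H),\qquad \mathbb E(\omega Y^s)^2\le V_s(H),\qquad|Y^s|\le\|H\| .$$
*At $P=1$, the score has mean $1-\beta_s(H)$ and second moment $V_s(H)$. The same statements hold for the buyer, with boundary price $0$.*

---

**Algorithm 1** FILTERED ELIMINATION

**Require:** horizon $T$, density bound $M$, filter set $\mathcal H$.

Set $\Lambda=\log(16T^2|\mathcal H|)$ and $\varepsilon_\star=(\Lambda/T)^{1/3}$. Start with the single active interval $[0,1]$. To *wait* means to post any price in an active interval.

**For** $\ell=0,1,\dots$, while $\varepsilon=\varepsilon_\ell:=2^{-\ell}\ge\varepsilon_\star$:

1. ◁ **Calibration.** Run trials with $n=1,2,4,\dots$. In each trial, post $1$ for $n$ rounds, post $0$ for $n$ rounds, and wait $n/\varepsilon$ rounds. A filter $H$ *passes* for a side if:
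   - $\deg H\le n/\varepsilon$ and $\|H\|\le n\varepsilon/\Lambda$;
   - that side's $n$ boundary scores have average at least $1-4\varepsilon$;
   - their squares have average at most $4n\varepsilon^2/\Lambda$.

   Stop once each side has a passing filter. Keep this $n$ and one passing filter per side.
2. ◁ **Estimation.** Post $n$ independent uniform prices $U_t$. Post the midpoint of each active interval $n$ times. Wait $n/\varepsilon$ rounds, and compute $\widehat g(q)$ for each midpoint $q$.
3. ◁ **Elimination.** Keep the intervals whose midpoints satisfy $\widehat g(q)\ge\max_{q'}\widehat g(q')-(128+M)\varepsilon$. Split each of them in half.

After the last phase, wait until the end. The algorithm stops whenever $T$ rounds have been played.

---

**Step 1: Calibration.** Each trial doubles a regret budget $n$, which is spent on both sampling and waiting. The budget needed for accuracy $\varepsilon$ is
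$$N(\varepsilon)=\max_{e\in\{s,b\}}\ \min_{H\in\mathcal H:\ \beta_e(H)\le\varepsilon}\left\{\varepsilon\deg H+\frac{\Lambda V_e(H)}{\varepsilon^2}+\frac{\Lambda\|H\|}{\varepsilon}\right\},$$
where an empty minimum is infinite.

**Step 2: Estimation.** We estimate the four probabilities in (1) at a midpoint $q$. For $\Pr(q\le U\le B)$ and $\Pr(S\le U\le q)$, average $\mathbb I\{q\le U_t\}Y^b_t$ and $\mathbb I\{U_t\le q\}Y^s_t$ over the uniform prices. For $\Pr(S\le q)$ and $\Pr(q\le B)$, average $Y^s_t$ and $Y^b_t$ over the $n$ rounds at $q$. Project each average onto $[0,1]$ and substitute into (1) to obtain $\widehat g(q)$.

**Lemma 4 (Calibration and accuracy).** *Let $\mathcal H$ be valid. With probability at least $1-1/T$, the following holds for all $\ell$. Every trial of phase $\ell$ has $n\le2N(\varepsilon_\ell)$. If the phase is completed, then $|\widehat g(q)-g(q)|\le64\varepsilon_\ell$ at every active midpoint $q$.*

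**Step 3: Elimination.** Active prices have gap $O(\varepsilon_\ell)$, so a phase costs a constant multiple of its budget.

**Lemma 5 (Regret of a filter set).** *If $\mathcal H$ is valid, Algorithm 1 satisfies*
$$R_T\le CM\Big(T^{2/3}\Lambda^{1/3}+\sum_{\ell:\,\varepsilon_\ell\ge\varepsilon_\star}N(\varepsilon_\ell)\Big).$$

**Choice of filters.** We use the square of the Fejér kernel, as in Jackson's approximation theorem. With $k=\lceil(\log T)/100\rceil$, define
$$\Phi(y)=\frac{1-\mathrm{Ch}_k(1-2y)}{2k^2y},\qquad H_m(x)=x^{km}\,\Phi(1-x^m)^2 .$$

**Lemma 6.** *For each integer $m\ge1$, $H_m$ is a filter with $\deg H_m\le3km$ and $\|H_m\|^2\le2401\,T^{1/12}$. For all $\tau\ge1$,*
$$0\le H_m(1-1/\tau)\le\min\left\{1,\Big(\frac{3\tau}{k^2m}\Big)^2\right\}.$$
*On $\mathcal G(M,\mu)$, both sides satisfy $V_e(H_m)\le1+\|H_m\|^2\min\{1,\mu/m\}$.*

A wait of order $km$ therefore accounts for traders whose mean delay is as large as order $k^2m$. This is the source of the logarithmic gain. The factor $x^{km}$ confines the large weights to late signals, which keeps the variance bounded in the last phases.

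**Theorem 2.** *Run Algorithm 1 with $\mathcal H=\{H_m:1\le m\le13T^3\}$, which depends only on $T$. For every $\mu\ge1$ and every instance in $\mathcal G(M,\mu)$,*
$$R_T\le CM\left(T^{2/3}\log^{1/3}T+\frac{\mu}{\log T}\right).$$

Together with Theorem 1, this gives minimax regret $\Theta(\mu/\log T)$ whenever $M\ge6$ and $T^{2/3}\log^{4/3}T\le\mu\le T\log T$.

## 5 ONLINE BILATERAL TRADE WITH WEAKLY DEPENDENT MEMORYLESS DELAYS

On $\mathcal G_\kappa(M,\mu)$, a filter needs to be small only on an interval of rates. We use the Chebyshev polynomial whose extrema gave the rates in Section 3.

For integers $k\ge1$ and $1\le m\le\mu$, let $\alpha=1-(1-1/\mu)^m$. For $\kappa>1$, define
$$\lambda(y)=\frac{\kappa+1-2y/\alpha}{\kappa-1},\qquad Q(y)=\frac{1+\mathrm{Ch}_k(\lambda(y))}{1+\mathrm{Ch}_k(\lambda(0))}.$$
For $\kappa=1$, let $Q(y)=(1-y/\alpha)^k$. Set $H_{k,m}(x)=Q(1-x^m)$.

**Lemma 7.** *$H_{k,m}$ is a filter of degree $km$ with $\|H_{k,m}\|\le(6\mu/m)^k$. On $\mathcal G_\kappa(M,\mu)$, both sides satisfy*
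$$0\le H_{k,m}(X_e)\le4r^k,\qquad V_e(H_{k,m})\le6\kappa k\,(6\mu/m)^{2k-1}.$$

**Theorem 3.** *Let $1\le\kappa\le\mu\le T$ be known. Run Algorithm 1 with the window $x^{\lceil\mu\log T\rceil}$ and all filters $H_{k,m}$ with $k\le T$ and $m\le\mu$. On $\mathcal G_\kappa(M,\mu)$,*
$$R_T\le CM\kappa\,\big(T^{2/3}+\Psi(\mu,\kappa)\big)\log^3T .$$

For bounded $\kappa$, this matches Theorem 1(b) up to $O(\log^3T)$. Evaluating $\Psi$ gives the following rates.

**Corollary 1.** *Fix $M\ge6$, let $1\le\kappa\le\mu\le T$, and write $\mathfrak R_T=\mathfrak R_T(\mathcal G_\kappa(M,\mu))$.*

*(a) If $\kappa=1$, then $\mathfrak R_T=\widetilde\Theta(T^{2/3})$.*

*(b) If $\kappa>1$ is fixed and $\gamma=\log(1/r)$, then*
$$\mathfrak R_T=\widetilde\Theta\Big(T^{2/3}+\mu\,e^{-\sqrt{2\gamma\log\mu}}\Big),$$
*with constants depending on $\kappa$. A single algorithm that knows only $T$ and $M$ attains this rate for every fixed $\kappa>1$, and also attains the bound of Theorem 2.*

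*(c) If $\mu=T$ and $\kappa=1+T^{-\delta}$ for a fixed $\delta>0$, then $\mathfrak R_T=\widetilde\Theta(T^{\zeta(\delta)})$, where*
$$\zeta(\delta)=\max\left\{\frac23,\ \max_{k\ge1}\frac{2k+1-k(2k-1)\delta}{2k+2}\right\}.$$

For example, $\zeta$ equals $2/3$ for $\delta\ge1/3$, equals $(3-\delta)/4$ on $[1/9,1/3]$, and equals $5/6-\delta$ on $[1/21,1/9]$. Each successive piece corresponds to a hard instance with one more response rate.

## 6 CONCLUSION AND DISCUSSION

For memoryless delays, exogenous and valuation-dependent feedback have very different costs. Exogenous delays with a known mean $\mu\le T$ leave the $T^{2/3}$ rate intact, up to logarithms. Any fixed amount of dependence raises the delay term to $\mu^{1-o(1)}$, and unrestricted dependence raises it to order $\mu/\log T$. Knowing the marginal delay laws does not reduce either cost.

**Future Directions.** Our bounds leave a factor $\log^{1/3}T$ on the $T^{2/3}$ term in Theorem 2, and a factor $\kappa^2\log^3T$ between Theorems 1(b) and 3. We have not optimized constants, and the gain in Theorem 2 is asymptotic. The hard instances use response rates that oscillate rapidly with the valuation, so smooth dependence may be easier. The upper bounds use exact memorylessness, and we do not know how robust they are to departures from it.

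## A OMITTED PROOFS

### A.1 Proof of Lemma 1

For $y\in(0,1]$, put $u=(1-y)/y$. A geometric variable $G$ with rate $\theta$ satisfies $\mathbb E y^G=\theta/(\theta+u)$. The classical partial fraction expansion
$$\prod_i\frac{\theta_i}{\theta_i+u}=\sum_iw_i\frac{\theta_i}{\theta_i+u}$$
therefore identifies $z$ with the law of the sum. Taking $u=0$ gives $\sum_iw_i=1$. There are $\binom{j-1}k$ ways to write $j$ as an ordered sum of $k+1$ positive integers, and each has probability at most $\prod_i\theta_i$.

Now let $k\ge1$. The number $w_i$ is the value at $0$ of the $i$-th Lagrange basis polynomial for the nodes $\theta_0<\dots<\theta_k$, and its sign is $(-1)^i$. The polynomial $\theta\mapsto\mathrm{Ch}_k\big(\frac{\kappa+1-2\mu\theta}{\kappa-1}\big)$ has degree $k$ and equals $(-1)^i$ at $\theta_i$. Interpolating it at $0$ gives
$$W=\sum_i(-1)^iw_i=\mathrm{Ch}_k\Big(\frac{\kappa+1}{\kappa-1}\Big)=\mathrm{Ch}_k\Big(\frac{r+r^{-1}}2\Big)=\frac{r^k+r^{-k}}2 .\qquad\square$$

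### A.2 Proof of Lemma 2

**The instances.** Let $K_h=[h/6,(h+1)/6)$ for $h=0,\dots,5$. The buyer is uniform on $K_3$ with probability $1/7$, and uniform on $K_5$ otherwise. Set $\tau_b\equiv\mu$.

We first give the seller a hidden type $i\in\{0,\dots,k\}$, and make the type a function of the valuation at the end of the proof. A seller of type $i$ has delay law $f_i$. Let $\pi_i=|w_i|/W$. In instance $\sigma\in\{+1,-1\}$, the seller's block and type have the following joint law.

| Block | $K_0$ | $K_1$ | $K_2$ | $K_4$ |
|---|---|---|---|---|
| Probability of this block and type $i$ | $(\pi_i+\sigma\varepsilon w_i)/4$ | $(\pi_i-\sigma\varepsilon w_i)/4$ | $\pi_i/4$ | $\pi_i/4$ |

Given the block and type, $S$ is uniform on the block. The entries are nonnegative because $\varepsilon\le1/(2W)$. Since $\sum_iw_i=1$, the blocks have masses $(1+\sigma\varepsilon)/4$, $(1-\sigma\varepsilon)/4$, $1/4$ and $1/4$. Both valuation densities are at most $6$. The seller's marginal delay law is $f$ in both instances.

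**Gaps.** The function $g$ is nondecreasing on $[0,1/2]$ and $[2/3,5/6]$, where no buyer is lost. It is nonincreasing on $[1/2,2/3]$ and $[5/6,1]$, where no seller is gained. So its maxima on $[0,2/3]$ and $[2/3,1]$ are $g(1/2)$ and $g(5/6)$. Cancelling the trades common to these two prices gives
$$g(\tfrac12)-g(\tfrac56)=\frac17\cdot\frac{3(1+\sigma\varepsilon)+2(1-\sigma\varepsilon)+1}{24}-\frac67\cdot\frac1{24}=\frac{\sigma\varepsilon}{168}.$$
Thus prices above $2/3$ have gap at least $\varepsilon/168$ when $\sigma=+1$. Prices at most $2/3$ have gap at least $\varepsilon/168$ when $\sigma=-1$. In both instances, a price below $1/3$ has gap at least
$$g(\tfrac12)-g(\tfrac13)=\frac1{24}\Big(\frac17+3\cdot\frac67\Big)=\frac{19}{168}>\frac19 .$$

**Information in one round.** At price $p$, let $O=D^s$ if $S\le p$ and $D^s\le L$, and let $O=\varnothing$ otherwise. Let $F_0$ be the distribution function of $S$ when $\varepsilon=0$, and let $u(p)=\frac32\max\{0,\min\{p,\frac13-p\}\}$. Then
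$$\Pr\nolimits_\sigma(O=j)=F_0(p)f(j)+\sigma\varepsilon u(p)z(j),\qquad 1\le j\le L.$$
The two laws coincide unless $0<p<1/3$.

For such $p$, we have $0<u(p)\le\min\{F_0(p),1/4\}$. Also $\varepsilon z\le\varepsilon Wf\le f/2$. Hence $\Pr_-(O=j)\ge u(p)f(j)/2$, and $\Pr_-(O=\varnothing)\ge\Pr_-(S>p)\ge1/2$. Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathrm{KL}\big(\Pr\nolimits_+(O\in\cdot)\,\big\|\,\Pr\nolimits_-(O\in\cdot)\big)\le8\varepsilon^2u(p)I(L)+8\varepsilon^2u(p)^2\Big(\sum_{j\le L}z(j)\Big)^2\le3\varepsilon^2I(L).$$
The last step uses $(\sum_{j\le L}z(j))^2\le I(L)$, which follows from Cauchy–Schwarz.

**Regret.** Reveal $O_t$, $B_t$ and $D^b_t$ at the end of each round $t\le L$. Together with the prices, these determine all feedback in the first $L$ rounds, so any algorithm can be simulated from them.

Let $n_+$ be the expected number of rounds $t\le L$ with $P_t<1/3$ under $\sigma=+1$. By the chain rule, the KL divergence between the two laws of these $L$ rounds is at most $3\varepsilon^2I(L)n_+$. There are two cases.

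- If $3\varepsilon^2I(L)n_+>1/2$, the regret under $\sigma=+1$ is at least $n_+/9\ge1/(54\varepsilon^2I(L))$.
- Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Then $\Pr_+(P_t>2/3)+\Pr_-(P_t\le2/3)\ge1/2$ for every $t\le L$. The two regrets sum to at least $\varepsilon L/336$, so one of them is at least $\varepsilon L/672$.

**Removing the hidden type.** Split each seller block into $n$ equal cells. Split each cell into $k+1$ intervals, with lengths proportional to the type probabilities of its block. Set $\tau_s=1/\theta_i$ on the $i$-th interval, and $\tau_s=\mu$ outside the seller blocks. Keep the law of $S$ unchanged.

The new instance lies in $\mathcal G_\kappa(6,\mu)$. It has the same function $g$ and the same marginal delay laws as before. The joint law of the cell and the type is also unchanged. At any price $p$, the law of $(\mathbb I\{S\le p\},D^s)$ therefore changes in total variation by at most the mass of the cell containing $p$, which is at most $1/n$. Coupling the rounds one at a time shows that the regret of any algorithm changes by at most $T^2/n$. Let $n\to\infty$. $\square$

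### A.3 Proof of Theorem 1

Apply Lemma 2 with $k=0$, $L=T$ and $\varepsilon=T^{-1/3}/2$. Here $z=f$, so $I(L)\le1$. This gives the lower bound $T^{2/3}/1344$ in every class. It remains to prove the delay terms.

**Part (a).** Let $k=\lceil\log T\rceil+1\ge2$. If $\mu<e^2k^2$, then $\mu/\log T=O(T^{2/3})$ and we are done.

Otherwise take $\kappa=k^2\le\mu$. Lemma 1 gives $W\le(\frac{k+1}{k-1})^k\le9$, so $\varepsilon=1/18$ is allowed. Let $L=\min\{T,\lfloor\mu/(e^2k)\rfloor\}\ge1$. Since $z\le Wf$,
$$I(L)\le9\sum_{j\le L}z(j)\le9\binom L{k+1}\Big(\frac{k^2}\mu\Big)^{k+1}\le9\Big(\frac{ekL}\mu\Big)^{k+1}\le9e^{-k-1}\le\frac9T .$$
Lemma 2 now gives regret at least $\min\{L/12096,\,2T/3\}\ge c\min\{T,\mu/\log T\}$.

**Part (b).** If $\kappa=1$, then $\Psi=0$. So let $\kappa>1$ and fix $k\ge1$. We prove the bound with $\psi_k$ in place of $\Psi$, with a constant independent of $k$. Put $a=(\mu r^{3k})^{-1/(2k+2)}$, so that
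$$\psi_k=a\mu r^k=\mu^{2/3}(\mu r^{3k})^{\frac13-\frac1{2k+2}} .$$
If $\mu r^{3k}\le1$, then $\psi_k\le T^{2/3}$ and we are done. Otherwise $a<1$, and we let $L=\lfloor a\mu/(2\kappa)\rfloor\le T$. If $L=0$, then $\psi_k/\kappa<2$ and we are again done. So assume $L\ge1$, which gives $L\ge a\mu/(4\kappa)$.

For $j\le L$ and every $i$, we have $f_i(j)\ge\mu^{-1}(1-\kappa L/\mu)\ge1/(2\mu)$. By Lemma 1 and $\theta_0=1/\mu$, we also have $z(j)\le\mu^{-1}(\kappa L/\mu)^k\le a^k/\mu$. Therefore
$$I(L)\le2La^{2k}/\mu\le a^{2k+1}.$$
Take $\varepsilon=r^k/2\le1/(2W)$. Then
$$\varepsilon L\ge\frac{\psi_k}{8\kappa},\qquad\frac1{\varepsilon^2I(L)}\ge4r^{-2k}\,a\cdot a^{-(2k+2)}=4\psi_k .$$
Lemma 2 completes the proof. $\square$

### A.4 Proof of Lemma 3

We have $Y^s=\mathbb I\{S\le P\}\sum_jc_j\mathbb I\{D^s\le j\}$. This gives the claims on the range and the second moment. Since $\Pr(D^s\le j\mid S,P)=1-X_s^j$ and $\sum_jc_j=1$,
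$$\mathbb E[Y^s\mid S,P]=\mathbb I\{S\le P\}\,(1-H(X_s)).$$
The bias is therefore $\mathbb E[\omega\,\mathbb I\{S\le P\}H(X_s)]$. It lies in $[0,\beta_s(H)]$ because $H(X_s)\ge0$, and it equals $\beta_s(H)$ when $P=1$ and $\omega=1$. The buyer's case is symmetric. $\square$

### A.5 Proof of Lemma 4

We use Bernstein's inequality (Boucheron et al., 2013) in the following form. If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le h$ and $\mathbb EY_i^2\le V$, then with probability at least $1-2e^{-\Lambda}$ their average is within $\sqrt{2V\Lambda/n}+h\Lambda/n$ of its mean.

Every average in the algorithm uses fresh traders, so we may apply this inequality conditionally on the history before its trial or estimation step. There are at most $T$ trials, each with at most $4|\mathcal H|$ averages. There are at most $T$ sampled midpoints in total, each with four averages. All the inequalities therefore hold together with probability at least $1-16T|\mathcal H|e^{-\Lambda}=1-1/T$. We work on this event.

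Fix a phase, a value of $n$ and a side, and drop the side from the notation. Put $v=n\varepsilon^2/\Lambda$, and consider a filter with $\|H\|\le n\varepsilon/\Lambda$. By Lemma 3, each average of its scores, with or without a weight $\omega$, deviates from its mean by at most
$$\varepsilon\big(\sqrt{2V(H)/v}+1\big).\tag{2}$$
A squared boundary score is at most $\|H\|^2$, and its second moment is at most $\|H\|^2V(H)$. Since $\|H\|^2\Lambda/n\le v$, the average $\widehat V$ of the squares satisfies
$$|\widehat V-V(H)|\le\sqrt{2V(H)v}+v\le V(H)/2+2v.\tag{3}$$

**Termination.** Suppose $n\ge N(\varepsilon)$. Then each side has a filter with $\beta(H)\le\varepsilon$, $\deg H\le n/\varepsilon$, $V(H)\le v$ and $\|H\|\le n\varepsilon/\Lambda$. By (2), its average boundary score is at least $1-(2+\sqrt2)\varepsilon$. By (3), $\widehat V\le4v$. So this filter passes. Since $N(\varepsilon)\ge1$ and $n$ doubles, no trial has $n>2N(\varepsilon)$.

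**Accuracy.** Suppose $H$ passes. Then (3) gives $V(H)\le12v$, so (2) is at most $6\varepsilon$. The test on the average boundary score now gives $\beta(H)\le10\varepsilon$. By Lemma 3 and (2), each of the four estimates in Step 2 has error at most $16\varepsilon$. Projection does not increase these errors. All four factors in (1) and their projected estimates lie in $[0,1]$, so $|\widehat g(q)-g(q)|\le64\varepsilon$. $\square$

### A.6 Proof of Lemma 5

The failure event of Lemma 4 contributes at most $1$ to the regret. We work on its complement. In phase $\ell$, there are at most $1/\varepsilon$ active intervals, each of length $\varepsilon=\varepsilon_\ell$. Let $g^\star=\max g$.

Suppose that an active interval with midpoint $q^\star$ contains a maximizer of $g$. Then $\widehat g(q^\star)\ge g^\star-(64+M/2)\varepsilon$, while every estimate is at most $g^\star+64\varepsilon$. So this interval is kept. By induction, a maximizer is always active.

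If $p$ lies in a kept interval with midpoint $q$, then
$$g(p)\ge\widehat g(q)-(64+M/2)\varepsilon\ge\widehat g(q^\star)-(192+3M/2)\varepsilon\ge g^\star-(256+2M)\varepsilon .$$
Hence every active price in phase $\ell$ has gap at most $CM\varepsilon_\ell$. This is trivially true for $\ell=0$, since $M\ge1$.

Let $n$ be the budget of the last trial started in phase $\ell$. The phase posts at most $5n$ boundary or uniform prices, each with gap at most $1$. It posts at most $4n/\varepsilon_\ell$ active prices. Its regret is therefore at most $CMn\le2CMN(\varepsilon_\ell)$, even if the horizon interrupts it. The rounds after the last phase cost at most $CMT\varepsilon_\star=CMT^{2/3}\Lambda^{1/3}$. $\square$

### A.7 Proof of Lemma 6

The function $\Phi$ is a polynomial of degree $k-1$, and
$$\Phi(\sin^2\phi)=\frac{\sin^2k\phi}{k^2\sin^2\phi}.$$
Thus $\Phi(0)=1$, and $0\le\Phi(y)\le\min\{1,1/(k^2y)\}$ on $(0,1]$. It follows that $H_m(1)=1$, that $\deg H_m\le3km$, and that $0\le H_m\le1$ on $[0,1]$.

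**Norm.** The norm $\|\cdot\|$ is submultiplicative and is unchanged by the substitution $x\mapsto x^m$. The recurrence $\mathrm{Ch}_{j+1}(t)=2t\,\mathrm{Ch}_j(t)-\mathrm{Ch}_{j-1}(t)$ gives $\|\mathrm{Ch}_j(2x-1)\|\le7^j$ by induction.

Expand $\Phi(1-x)=\sum_{j<k}a_j\mathrm{Ch}_j(2x-1)$. The $a_j$ are Fourier cosine coefficients of a function bounded by $1$, so $|a_j|\le2$. Hence $\|\Phi(1-x)\|\le7^k$. Since $\log2401<100/12$, we get $\|H_m\|^2\le2401^k\le2401\,T^{1/12}$.

**Bias.** Let $x=1-1/\tau$ and $u=m/\tau$, so that $x^m\le e^{-u}$.

- If $u\le1$, then $1-x^m\ge u/2$, so $H_m(x)\le4/(k^2u)^2$.
- If $u>1$, then $H_m(x)\le e^{-ku}\le5/(ku)^4\le5/(k^2u)^2$.

In both cases $H_m(x)\le(3\tau/(k^2m))^2$.

**Second moment.** Every monomial of $H_m$ has degree at least $km$. So the boundary score equals $\sum_jc_j=1$ whenever $D^e\le km$. Otherwise its absolute value is at most $\|H_m\|$. Markov's inequality gives $\Pr(D^e>km)\le\min\{1,\mu/m\}$. $\square$

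### A.8 Proof of Theorem 2

Assume $\mu\le T\log T$, since otherwise the bound exceeds $T$. The filter set is valid by Lemma 6. Also $\Lambda=\Theta(\log T)$, and every phase has $\varepsilon_\ell\ge T^{-1/3}$. Define
$$\bar\beta(m)=\mathbb E\min\Big\{1,\Big(\frac{3\tau_s(S)}{k^2m}\Big)^2\Big\}+\mathbb E\min\Big\{1,\Big(\frac{3\tau_b(B)}{k^2m}\Big)^2\Big\}.$$
This function is nonincreasing, and it bounds the bias of $H_m$ on both sides. Since $\int_0^\infty\min\{1,(a/t)^2\}\,dt=2a$, we have $\sum_{m\ge1}\bar\beta(m)\le12\mu/k^2$.

Let $m_\ell$ be the least $m\ge1$ with $\bar\beta(m)\le\varepsilon_\ell$. Then $m_\ell\le1+12\mu/\varepsilon_\ell\le13T^3$ in every phase. Exchanging sums gives
$$\sum_\ell\varepsilon_\ell(m_\ell-1)=\sum_{m\ge1}\ \sum_{\ell:\,\varepsilon_\ell<\bar\beta(m)}\varepsilon_\ell\le2\sum_{m\ge1}\bar\beta(m)\le\frac{24\mu}{k^2}.\tag{4}$$

In a phase with $\varepsilon_\ell\ge T^{-1/6}$, use the filter $H_{m_\ell}$. Lemma 6 gives
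$$N(\varepsilon_\ell)\le3k\varepsilon_\ell m_\ell+C\Lambda T^{1/12}\varepsilon_\ell^{-2}.$$

In a phase with $\varepsilon_\ell<T^{-1/6}$, use $H_m$ with $m=\max\{m_\ell,\lceil\mu T^{1/12}\rceil\}\le13T^3$. Now $V_e(H_m)\le2402$ and $\|H_m\|\le49T^{1/24}\le49/\varepsilon_\ell$. Therefore
$$N(\varepsilon_\ell)\le3k\varepsilon_\ell m_\ell+6k\varepsilon_\ell\mu T^{1/12}+C\Lambda\varepsilon_\ell^{-2}.$$

Summing the geometric series and using (4),
$$\sum_\ell N(\varepsilon_\ell)\le C\Big(k+\frac\mu k+\Lambda T^{5/12}+k\mu T^{-1/12}+\frac{\Lambda}{\varepsilon_\star^2}\Big).$$
Since $k=\Theta(\log T)$ and $\Lambda/\varepsilon_\star^2=T^{2/3}\Lambda^{1/3}$, this is $O(T^{2/3}\log^{1/3}T+\mu/\log T)$. Apply Lemma 5. $\square$

### A.9 Proof of Lemma 7

The polynomial $Q$ has degree $k$ and $Q(0)=1$, so $H_{k,m}$ is a filter of degree $km$.

The map $\theta\mapsto1-(1-\theta)^m$ is increasing and concave on $[0,1]$, and it vanishes at $0$. It therefore sends $[1/\mu,\kappa/\mu]$ into $[\alpha,\kappa\alpha]$. For $\kappa>1$, the map $\lambda$ sends this interval onto $[-1,1]$, and $\mathrm{Ch}_k(\lambda(0))\ge r^{-k}/2$ as in Section A.1. Hence $0\le Q\le4r^k$ on $[\alpha,\kappa\alpha]$. For $\kappa=1$, the same holds because $Q(\alpha)=0$.

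All $k$ roots of $1+\mathrm{Ch}_k$, counted with multiplicity, lie in $[-1,1]$. In both cases we can thus write $Q(y)=\prod_{i=1}^k(1-y/y_i)$ with $y_i\ge\alpha$. Since $m\le\mu$, we have $\alpha\ge1-e^{-m/\mu}\ge m/(2\mu)$. Therefore
$$\|H_{k,m}\|\le(1+2/\alpha)^k\le(3/\alpha)^k\le(6\mu/m)^k .$$
The score is zero unless $D^e\le km$, which has probability at most $\kappa km/\mu$. Multiplying this probability by $(6\mu/m)^{2k}$ gives the bound on $V_e$. $\square$

### A.10 Proof of Theorem 3

The filter set is valid by Lemma 7, and $\Lambda=\Theta(\log T)$. Fix a phase with accuracy $\varepsilon\in[T^{-1/3},1]$. Let $k$ be the least positive integer with $4r^k\le\varepsilon$, and put $a=(\mu\varepsilon^3)^{-1/(2k)}$. We claim that
$$N(\varepsilon)\le C\kappa\Lambda^2\big(T^{2/3}+a\mu\varepsilon\big).\tag{5}$$

**Case $a\ge1/12$.** Use the ordinary window. Its bias is at most $1/T\le\varepsilon$, and its norm and second moment are at most $1$. So $N(\varepsilon)\le C\Lambda(\mu\varepsilon+\varepsilon^{-2})$, which implies (5).

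**Case $a<1/12$.** Here $\mu>12^{2k}$, so $k\le\log T$. Also $a\mu\ge\mu^{1/2}\ge1$. Let $m=\lceil6a\mu\rceil$, so that $m\le7a\mu\le\mu$. The filter $H_{k,m}$ has bias at most $\varepsilon$, and
$$(6\mu/m)^k\le(6\mu/m)^{2k-1}\le a^{1-2k}=a\mu\varepsilon^3 .$$
Lemma 7 gives $N(\varepsilon)\le7ka\mu\varepsilon+7\kappa k\Lambda a\mu\varepsilon$, which implies (5).

It remains to bound $a\mu\varepsilon=\mu^{1-1/(2k)}\varepsilon^{1-3/(2k)}$. If $k=1$, this equals $\sqrt{\mu/\varepsilon}\le T^{2/3}$. If $k\ge2$, the exponent of $\varepsilon$ lies in $(0,1)$, and minimality of $k$ gives $\varepsilon<4r^{k-1}$. Hence $a\mu\varepsilon\le4\psi_{k-1}\le4\Psi$.

Sum (5) over the $O(\log T)$ phases and apply Lemma 5. $\square$

### A.11 Proof of Corollary 1

In all three parts $\kappa$ is bounded, so Theorems 1(b) and 3 give $\mathfrak R_T=\widetilde\Theta(T^{2/3}+\Psi)$.

**Part (a).** Here $r=0$, so $\Psi=0$.

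**Part (b).** With $j=k+1\ge2$,
$$\log\psi_k=\log\mu+\frac{5\gamma}2-\gamma j-\frac{\log\mu+3\gamma}{2j}.$$
By the AM–GM inequality, $\gamma j+\frac{\log\mu}{2j}\ge\sqrt{2\gamma\log\mu}$. The choice $j=\max\{2,\lceil\sqrt{\log\mu/(2\gamma)}\rceil\}$ comes within $2\gamma$ of equality. Hence $\log\Psi=\log\mu-\sqrt{2\gamma\log\mu}+O(\gamma)$.

We now remove the knowledge of $\mu$ and $\kappa$. For even $k$, the polynomial $1+\mathrm{Ch}_k$ is nonnegative on all of $\mathbb R$. The corresponding filters are therefore valid for every memoryless instance, as are ordinary windows.

For each pair of integers $1\le\tau'<\mu'\le T$, take the window and the even-$k$ filters of Theorem 3 with parameters $\mu'$ and $\kappa'=\mu'/\tau'$. Add all of them to the set of Theorem 2. The enlarged set has size polynomial in $T$, so $\Lambda=\Theta(\log T)$, and the proof of Theorem 2 still applies.

On $\mathcal G_\kappa(M,\mu)$, consider $\mu'=\lceil\mu\rceil$ and $\tau'=\lfloor\mu/\kappa\rfloor$. The instance lies in $\mathcal G_{\kappa'}(M,\mu')$, where $\kappa\le\kappa'\le4\kappa$ and $\kappa'=\kappa+O_\kappa(1/\mu)$. Let $r'\ge r$ be the value of $r$ at $\kappa'$.

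Repeat Section A.10 with these parameters, taking the least positive *even* $k$ with $4(r')^k\le\varepsilon$. The proof of (5) is unchanged. Now $\varepsilon\le4(r')^{k-2}$, so $a\mu'\varepsilon\le4\Psi(\mu',\kappa')/r$. The formula for $\log\Psi$ gives $\Psi(\mu',\kappa')=O_\kappa(\Psi(\mu,\kappa))$, which proves the claim.

**Part (c).** We have $r=(\kappa-1)/(\sqrt\kappa+1)^2\in[T^{-\delta}/6,\,T^{-\delta}]$ and $\psi_k=(T^{2k+1}r^{k(2k-1)})^{1/(2k+2)}$. Let $\zeta_k=\frac{2k+1-k(2k-1)\delta}{2k+2}$. Then $\psi_k\le T^{\zeta_k}$ for all $k$. At a $k$ that maximizes $\zeta_k$, the reverse inequality holds up to a factor depending only on $\delta$. This proves the rate.

Finally, $\zeta_1\ge2/3$ exactly when $\delta\le1/3$, and $\zeta_{k+1}\ge\zeta_k$ exactly when $\delta\le1/(2(k+1)(k+2)-3)$. These are the breakpoints stated in the introduction. $\square$
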